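\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\erfc}{erfc}

\title{\bf Sharp Asymptotics for the Optimal Discrepancy of a\\ Speed-Limited Swarm of Reflected Diffusions in a Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

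\begin{abstract}
We determine how accurately $n$ diffusing agents with speed limit $M$ can realize a target density at a prescribed time. The agents are reflected at the boundary of the cube $[0,1]^d$ and may be coordinated by any nonanticipative control. The error is the uniform distance between their empirical distribution function and the distribution function $F$ of the target. We assume that the zero-flux Fokker--Planck equation can be steered to the target by a drift whose supremum is less than $M$. We prove that the smallest expected error then has order $(\log n/n)^{2/3}$ in every dimension, whereas independent agents give $n^{-1/2}$. If that drift is also continuous at the final time, the smallest expected error is asymptotic to
\[
\max_{x\in[0,1]^d}\ \sum_{k=1}^d\Big(\frac{3\,\partial_kF(x)}{32\pi M}\Big)^{1/3}\Big(\frac{\log n}{n}\Big)^{2/3}.
\]
Both assumptions hold for every positive $C^1$ target when $M$ is large enough. The control that attains the limit is explicit. Its analysis rests on a sharp inequality for Gaussian convolutions of signed measures.
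\end{abstract}

\section{INTRODUCTION}

A mean-field model replaces a large swarm by the probability density of one representative agent. For agents that diffuse in a bounded region, this density solves a Fokker--Planck equation with a zero-flux boundary condition, and the velocity field acts as a bilinear control. A controllability theorem for this equation says that the \emph{law} of each agent can be made equal to a target. It does not say how well the agents themselves, which are finite in number, noisy and limited in speed, can be made to realize that target.

Exact controllability of the Fokker--Planck equation was established in \cite{blaquiere,daipra} on Euclidean space and in \cite{porretta} on the torus, without a pointwise bound on the drift. Elamvazhuthi, Kuiper and Berman \cite{ekb} imposed two constraints that matter for robots: reflecting walls and bounded velocities. They showed that positive $W^{2,\infty}$ densities on an interval are reachable in any time. The result was extended in \cite{ekkb} to positive Lipschitz densities in several dimensions. When $n$ agents all apply such a field, they remain independent, so the fraction of the swarm in a given box misses its target value by an amount of order $n^{-1/2}$.

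Finite populations have mostly been studied in Wasserstein distances. Long-time guarantees for mean-field feedback applied to $n$ agents are given in \cite{swarm}, and rates of convergence of value functions in \cite{ddj}. The closest work is that of Munoz \cite{munoz}. For uniformly convex control costs on the torus, he proves that the optimal rate of convergence is that of independent samples when $d\ge2$, and that cooperation improves the exponent to $4/7$ when $d=1$. The scale $n^{-2/3}$ for the $1$-Wasserstein distance on the circle is implicit in his Gibbs construction, and he also uses an added drift to damp low Fourier modes of the noise. For $d\ge 2$, no polynomial gain is possible in Wasserstein distance, since no $n$ points approximate a bounded density to better than order $n^{-1/d}$.

The number of agents in each box is not subject to that obstruction. The worst error over boxes anchored at the origin is the Kolmogorov distance, or star discrepancy. It bounds the error for every observable of bounded Hardy--Krause variation \cite{ad}. Online algorithms achieve very small discrepancy when random points can be rejected or signed as they arrive \cite{bjss,dfgr}, but those points stay where they land. In a swarm, noise destroys the arrangement continuously, and it can be repaired only at bounded speed.

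In this paper, we find the optimal discrepancy of such a swarm in the cube (see Theorem \ref{main}). Suppose that the mean-field equation can reach the target with a drift whose supremum is below the speed limit. We show that the optimal error then has order $(\log n/n)^{2/3}$, with an exponent and a logarithm that do not depend on the dimension. If the drift is continuous at the final time, we obtain the exact constant, and in fact the exact envelope of the error at each point. To our knowledge, neither a constant of this kind nor, for $d\ge2$, any polynomial improvement on $n^{-1/2}$ was available.

The exponent has a simple explanation. During the last $s$ units of time, noise carries a mass of order $s^{1/4}n^{-1/2}$ through a face of a box, while the control can carry a mass of order $Ms$. These balance at $s\approx n^{-2/3}$. The difficulty is to control all faces at once with the same agents. We remove the earlier noise by a relay, in which each group of agents cancels the fluctuations of the preceding group. The relay uses the density feedback of \cite{ekb} to produce prescribed fluxes exactly, and a hyperbolic cross \cite{dtu} to select the modes to cancel. In the last instants we use a saturated feedback, which combines Bene\v{s}'s predicted miss \cite{benes} with Spencer's hyperbolic cosine potential \cite{spencer}. A convolution inequality (Lemma \ref{gauss}) shows that conflicts between nearby faces cost nothing at leading order. The control is centralized, and we do not address restrictions on sensing or communication.

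\section{PROBLEM FORMULATION}

Let $\Omega=[0,1]^d$ with $d\ge1$, and fix a final time $T>0$ and a speed limit $M>0$. The positions of the agents satisfy
\begin{equation}\label{sde}
dZ_i=v_i\,dt+\sqrt2\,dW_i+d\psi_i,\qquad i=1,\dots,n,
\end{equation}
where $\psi_i$ is the normal reflection term \cite{tanaka}. The initial positions are independent, with a common density $y_0$. An \emph{admissible strategy} consists of a probability space with a filtration $(\cF_t)$, independent $(\cF_t)$-Brownian motions $W_i$, and progressively measurable velocities whose Euclidean norms satisfy $|v_i|\le M$. Each velocity may thus depend on the past of the whole swarm.

If $v_i=v(Z_i,t)$ for a single deterministic field $v$, then each agent has the density $y$ that solves
\begin{equation}\label{fp}
y_t=\Delta y-\dv(vy)\ \text{ in }\Omega,\qquad (\nabla y-vy)\cdot\mathbf n=0\ \text{ on }\partial\Omega,\qquad y(\cdot,0)=y_0.
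\end{equation}
We consider target densities $f$ that satisfy the first or both of the following assumptions.
\begin{itemize}
\item[(A1)] There is a measurable field $\bar v$ with $M_0:=\sup|\bar v|<M$ for which the solution $y$ of \eqref{fp} satisfies $y(\cdot,T)=f$.
\item[(A2)] The field $\bar v$ in (A1) is continuous at every point of $\Omega\times\{T\}$.
\end{itemize}
For all sufficiently large $M$, every positive Lipschitz density satisfies (A1), and every positive $C^1$ density satisfies both assumptions (Remark \ref{examples}).

For $x=(x^1,\dots,x^d)$, let $[0,x]=\prod_k[0,x^k]$, and set
\[
\mu_t=\frac1n\sum_{i=1}^n\delta_{Z_i(t)},\qquad F_n(x)=\mu_T([0,x]),\qquad F(x)=\int_{[0,x]}f .
\]

\begin{problem}\label{prob}
Find the asymptotic behavior, as $n\to\infty$, of
\[
e_n=\inf\ \E\,\|F_n-F\|_\infty ,
\]
where the infimum is over all admissible strategies, and construct strategies that attain it.
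\end{problem}

The answer will be expressed in terms of
\begin{equation}\label{envelope}
\eps=\Big(\frac{\log n}{n}\Big)^{2/3},\qquad a(x)=\sum_{k=1}^d\Big(\frac{3\,\partial_kF(x)}{32\pi M}\Big)^{1/3}.
\end{equation}

\section{PRELIMINARIES AND NOTATION}

A \emph{box} is a product of intervals. For $z\in\Omega$, we write $z^{-k}\in[0,1]^{d-1}$ for the coordinates other than $z^k$. For $B\subset[0,1]^{d-1}$, let $f_k(\xi,B)$ be the integral of $f$ over the face $\{z^k=\xi,\ z^{-k}\in B\}$, so that $\partial_kF(x)=f_k(x^k,[0,x^{-k}])$. When $d=1$, the set $[0,1]^{0}$ is a single point of mass one.

Throughout, $s=T-t$ denotes the remaining time, and
\[
L=\log n,\qquad \tau=n^{-2/3},\qquad w=1/\lceil n^{0.36}\rceil,\qquad R=L\sqrt\tau .
\]
The proofs use two small parameters $\delta,\eta$ and one parameter $K\ge1$. We let $S$ be the number of the form $2^{-j}T$ in $[K\eps,2K\eps)$, and call $I=[T-S,T-\tau]$ the \emph{final window}. Then
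\[
\tau\ll S\ll w\ll\sqrt\tau\ll\sqrt S\ll R,\qquad L\sqrt\eps/n=\eps^2 .
\]
Constants $c,C$ may depend on the data of the problem, but they depend on $\delta,\eta,K$ only when a subscript says so. Terms written $o(\cdot)$ are bounded by deterministic sequences as $n\to\infty$ with $\delta,\eta,K$ fixed, uniformly in all other variables. We always take $n$ large.

Let $\gamma_s(\xi)=(4\pi s)^{-1/2}e^{-\xi^2/4s}$, so that $\|\gamma_s\|_2^2=(8\pi s)^{-1/2}$. Let $p_s$ and $q_s$ be the Neumann and Dirichlet heat kernels of $[0,1]$, and let $P_s$ be the Neumann heat semigroup of $\Omega$. With $\varphi_{s,\xi}(z)=\int_0^\xi p_s(\xi',z)\,d\xi'$, we have
\begin{equation}\label{Phi}
\Phi_{s,x}(z):=P_s\one_{[0,x]}(z)=\prod_k\varphi_{s,x^k}(z^k),\qquad
\partial_k\Phi_{s,x}(z)=-q_s(x^k,z^k)\prod_{l\ne k}\varphi_{s,x^l}(z^l).
\end{equation}
For $s\le T$ and $\xi,z\in[0,1]$, the method of images gives
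\begin{equation}\label{kernels}
\begin{gathered}
0\le q_s(\xi,z)\le\gamma_s(\xi-z)\le p_s(\xi,z)\le C\gamma_s(\xi-z),\\
|\nabla q_s(\xi,z)|\le Cs^{-1/2}\gamma_{2s}(\xi-z),\qquad |\varphi_{s,\xi}(z)-\one_{[0,\xi]}(z)|\le Ce^{-(\xi-z)^2/4s}.
\end{gathered}
\end{equation}
The quantity $\int\Phi_{s,x}\,d\mu_t$ is the value of $F_n(x)$ predicted at time $t$ if no further control is applied. By It\^o's formula,
\begin{equation}\label{ito}
d\int\Phi_{s,x}\,d\mu_t=\frac1n\sum_i\nabla\Phi_{s,x}(Z_i)\cdot(v_i\,dt+\sqrt2\,dW_i).
\end{equation}

We use the following standard facts. Since $\Omega$ is convex, two solutions of \eqref{sde} with the same starting point and noise, and with velocities $v$ and $v'$, stay within distance $\int|v-v'|\,dt$ of each other \cite{tanaka}. For a bounded measurable field $v$, the reflected diffusion exists by Girsanov's theorem. Its density $y$ is continuous and positive on $\Omega\times(0,T]$, by the estimates of \cite{aronson} applied after even periodic extension. In particular, (A1) implies that $f$ is continuous and positive. The density and the \emph{flux} $J=vy$ satisfy
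\begin{equation}\label{duhamel}
\int\phi\,y(t_1)=\int (P_{t_1-t_0}\phi)\,y(t_0)+\int_{t_0}^{t_1}\!\!\int\nabla P_{t_1-t}\phi\cdot J(t)\,dz\,dt
\end{equation}
for bounded $\phi$. Conversely, \eqref{duhamel} defines $y$ from $y(t_0)$ and any bounded $J$. Changing $J$ by $U$ changes $y(t_1)$ by at most $C\int_{t_0}^{t_1}(t_1-t)^{-1/2}\|U(t)\|_\infty dt$ in the uniform norm. By Gronwall's lemma, if the resulting $y$ is bounded and bounded away from zero, then it is the density of the diffusion with drift $J/y$.

An estimate holds \emph{with high probability (w.h.p.) on an event $E$} if the probability that $E$ occurs and the estimate fails is $O(1/n)$. By Bernstein's inequality, a sum of independent centered variables, bounded by $b$ and with total variance $\sigma^2$, is w.h.p.\ at most $C(\sigma\sqrt L+bL)$ in absolute value. A continuous local martingale $\cM$ starting at $0$ satisfies
\begin{equation}\label{expmart}
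\mathbb P\Big(\cM_t>\tfrac\lambda2\langle\cM\rangle_t+\beta\ \text{ for some }t\Big)\le e^{-\lambda\beta},\qquad\lambda,\beta>0.
\end{equation}
Hence $\sup_t|\cM_t|\le C\sigma\sqrt L$ w.h.p.\ on $\{\langle\cM\rangle\le\sigma^2\}$.

In both bounds, enlarging $C$ makes the failure probability smaller than any given power of $n$. They therefore hold simultaneously on nets of polynomial size. We pass from such nets to all times, points and boxes without further comment. This is justified because counts are monotone in the box, agents move by at most $1/n$ in time $n^{-3}$ w.h.p., and our other random fields have derivatives with polynomially bounded second moments.

Finally, we use Knight's theorem \cite[Ch.~V, \S1]{ry}. Finitely many pairwise orthogonal continuous local martingales that vanish at time $t_0$ can be written as $\beta_j(\langle\cM_j\rangle)$, on an enlarged space, where the $\beta_j$ are independent Brownian motions. Applying this conditionally shows that the $\beta_j$ are independent of $\cF_{t_0}$.

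\section{CONTROLLABILITY ANALYSIS}

This section solves Problem \ref{prob}. We first show that the error created in the final window splits into contributions from the faces of a box. We then prove the lower bound, construct the control in two stages, and combine the results in Theorem \ref{main}. Throughout, $f$ is a continuous positive density.

Call a family of probability measures $(\nu_t)$ \emph{regular} if $\nu_t(B)-\int_Bf=o(w)$ for all $t\in[T-S,T]$ and all boxes $B\subset\Omega$ that have a side of length $w$. In each use, the sequence $o(w)$ is the one supplied by the lemma that establishes regularity. Let $\phi$ be a function on $[0,1]$ with total variation $\mathrm{TV}(\phi)$, and let $B\subset[0,1]^{d-1}$ be a box. Replacing $\phi$ by its averages over intervals of length $w$, we see that a regular family satisfies
\begin{equation}\label{reg}
\int\phi(z^k)\one_B(z^{-k})\,d\nu_t=\int_0^1\phi(\xi)f_k(\xi,B)\,d\xi+o(\|\phi\|_1)+O\big(w\,\mathrm{TV}(\phi)\big).
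\end{equation}
In particular, $\int\gamma_r(\xi-z^k)\,d\nu_t\le C$ for all $\xi$ and all $r\ge\tau$.

\begin{lemma}\label{window}
Consider an admissible strategy, and adapted processes $Y_i$ in $\Omega$ with $|Y_i-Z_i|\le MS$ on $[T-S,T]$. Let $E$ be an event on which the empirical measures of the $Y_i$ are regular.

(a) Let $t\in I$ and $|\xi-x^k|\le\sqrt\tau/L$. Let $B\subset[0,1]^{d-1}$ be a box anchored at $0$ whose upper corner is within $\eta$ of $x^{-k}$ in each coordinate. Then, on $E$,
\[
\frac1n\sum_i\big|\partial_k\Phi_{s,x}(Z_i)+q_s(\xi,Y_i^k)\one_B(Y_i^{-k})\big|\le C\eta+o(1).
\]

(b) Let $b_i,u_i$ be scalar progressively measurable processes with $|b_i|\le Cs^{-1/2}$ and $|u_i|\le M$. Suppose that, on $E$, we have $\frac1n\sum_i|b_i|\le\rho$ throughout $I$, where $\rho\le C$ is deterministic. Then w.h.p.\ on $E$,
\[
\sup_{t_1\in I}\Big|\frac1n\sum_i\int_{T-S}^{t_1}b_i\,(u_i\,dt+\sqrt2\,dW_i^k)\Big|\le C_K\sqrt\rho\,\eps .
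\]

(c) W.h.p.\ on $E$, $\ \sup_x\big|F_n(x)-\int\Phi_{\tau,x}\,d\mu_{T-\tau}\big|\le C\sqrt L\,\tau=o(\eps)$.
\end{lemma}

\begin{proof}
(a) Replacing $q_s(x^k,Z_i^k)$ by $q_s(\xi,Y_i^k)$ in \eqref{Phi} shifts both arguments by $o(\sqrt s)$. By \eqref{kernels}, this costs $o(1)\gamma_{4s}(\xi-Y_i^k)$. The product over $l\ne k$ lies in $[0,1]$. It equals $\one_B(Y_i^{-k})+o(1)$ unless $|Y_i^l-x^l|\le2\eta$ for some $l\ne k$. This exceptional set is a union of $d-1$ boxes of volume at most $4\eta$, so \eqref{reg} gives the claim.

(b) The drift contributes at most $M\rho S$. The martingale has bracket at most $C\rho\sqrt S/n$ on $E$, and $L\sqrt S/n\le C_K\eps^2$.

(c) Let $\hat Z_i$ start from $Z_i(T-\tau)$ and move with the same noise and no drift. Let $\hat F$ be their empirical distribution function at time $T$. Given $\cF_{T-\tau}$, the $\hat Z_i$ are independent, and $\hat F(x)$ has mean $\int\Phi_{\tau,x}\,d\mu_{T-\tau}$. On $E$ we have the $\cF_{T-\tau}$-measurable bound $\sup_{\xi,k}\int\gamma_\tau(\xi-z^k)\,d\mu_{T-\tau}\le C$. Together with \eqref{kernels}, it shows that the mean is $C$-Lipschitz in $x$ and that $n\hat F(x)$ has conditional variance at most $Cn\sqrt\tau$. Bernstein's inequality gives the claim for $\hat F$. It follows for $F_n$ by monotonicity, because $|Z_i(T)-\hat Z_i(T)|\le M\tau$.
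\end{proof}

To apply this lemma to an arbitrary strategy, we need to know that a swarm that ends near the target was already near it shortly before.

\begin{lemma}\label{backward}
For every admissible strategy, $(\mu_t)$ is regular w.h.p.\ on $\{\|F_n-F\|_\infty\le n^{-1/2}\}$.
\end{lemma}

\begin{proof}
The proof is given in the appendix.
\end{proof}

The next result is the lower bound. It uses neither (A1) nor (A2).

\begin{theorem}\label{lower}
Let $f$ be a continuous positive density, $x_0\in(0,1)^d$ and $\delta\in(0,1)$. For every sequence of admissible strategies, with probability tending to one, either $\|F_n-F\|_\infty>n^{-1/2}$ or
\[
\sup_{|x-x_0|_\infty\le1/L}|F_n(x)-F(x)|\ge(1-\delta)\,a(x_0)\,\eps .
\]
\end{theorem}

\begin{proof}
Set
\[
\phi_k=\partial_kF(x_0),\qquad a_k=\Big(\frac{3\phi_k}{32\pi M}\Big)^{1/3},\qquad s_k=\frac{a_k\eps}{3M\phi_k},\qquad \sigma_k^2=\frac{\phi_k}{n}\sqrt{\frac{2s_k}{\pi}} .
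\]
A direct computation gives
\begin{equation}\label{balance}
\sigma_k\sqrt{2L/3}=\tfrac43a_k\eps,\qquad M\phi_ks_k=\tfrac13a_k\eps .
\end{equation}
Relabel the coordinates so that $s_1\ge\dots\ge s_d$, and choose $K$ so that $S\ge s_1$. By Lemma \ref{backward}, it suffices to prove the inequality w.h.p.\ on the event $E$ that $(\mu_t)$ is regular.

\emph{Step 1: splitting into faces.} Let $\cX_k$ be a maximal $2R$-separated subset of $[x_0^k-1/L,\,x_0^k+1/L]$. It has $n^{1/3-o(1)}$ points. For $\xi\in\cX_k$, define $A^k_t(\xi)$ by $A^k_{T-S}(\xi)=0$ and
\[
dA_t^k(\xi)=-\frac1n\sum_iq_s(\xi,Z_i^k)\,\one_{\{|Z_i^k-\xi|<R\}}\,\one_{[0,x_0^{-k}]}(Z_i^{-k})\,(v_i^k\,dt+\sqrt2\,dW_i^k).
\]
The cutoff at distance $R$ changes $q_s$ by $o(1)$, because $R^2/S\gg L$. We apply \eqref{ito} and Lemma \ref{window} with $Y_i=Z_i$ and with $\eta$ arbitrarily small. W.h.p.\ on $E$, for all $x\in\prod_k\cX_k$,
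\begin{equation}\label{split}
F_n(x)-F(x)=D_0(x)+\sum_kA^k_{T-\tau}(x^k)+o(\eps),
\end{equation}
where $D_0(x)=\int\Phi_{S,x}\,d\mu_{T-S}-F(x)$ is $\cF_{T-S}$-measurable.

\emph{Step 2: one direction.} Consider the increments of $A^k(\xi)$ over $[T-s_k,T-\tau]$. On $E$, \eqref{reg} shows that their drift parts are at most $(1+o(1))M\phi_ks_k$ in absolute value. It also shows that their martingale parts have brackets
\[
\frac2n\int_\tau^{s_k}\frac{\phi_k+o(1)}{\sqrt{8\pi s}}\,ds=(1+o(1))\sigma_k^2 .
\]
For different $\xi\in\cX_k$ these martingales are orthogonal, since at each time they involve disjoint sets of agents. Let $\beta_\xi$ be the Brownian motions given by Knight's theorem. The variables $\zeta_\xi=\beta_\xi(\sigma_k^2)$ are independent, centered Gaussian with variance $\sigma_k^2$, and independent of $\cF_{T-s_k}$. W.h.p.\ on $E$, each martingale part equals $\zeta_\xi+o(\sigma_k\sqrt L)=\zeta_\xi+o(\eps)$.

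The event $\zeta_\xi\ge(1-\delta/3)\sigma_k\sqrt{2L/3}$ has probability $n^{-(1-\delta/3)^2/3+o(1)}$. Hence any $\cF_{T-s_k}$-measurable set that contains at least half of $\cX_k$ contains such a point $\xi$, except with probability $\exp(-n^{c_\delta})$. By \eqref{balance}, at that point
\begin{equation}\label{gainlow}
A^k_{T-\tau}(\xi)-A^k_{T-s_k}(\xi)\ge(1-\delta/2)a_k\eps .
\end{equation}
The same holds for the negatives of the increments.

\emph{Step 3: adding the directions.} For $k=1,\dots,d$, let $D_k(x^{k+1},\dots,x^d)$ be the lower median, over $\xi\in\cX_k$, of
\[
D_{k-1}(\xi,x^{k+1},\dots,x^d)+A^k_{T-s_k}(\xi).
\]
Because the $s_k$ are nonincreasing, these expressions are $\cF_{T-s_k}$-measurable. We apply \eqref{gainlow} to the set of $\xi$ at which the expression is at least its median. W.h.p.\ on $E$, for every $k$ and every choice of $x^{k+1},\dots,x^d$, there is then an $x^k\in\cX_k$ with
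\[
D_{k-1}(x^k,\dots,x^d)+A^k_{T-\tau}(x^k)\ge D_k(x^{k+1},\dots,x^d)+(1-\delta/2)a_k\eps .
\]
Choose $x^d$, then $x^{d-1}$, and so on, and add these inequalities. By \eqref{split}, there is a point at which $F_n-F\ge D_d+(1-\delta)a(x_0)\eps$. Reversing signs gives a point at which $F_n-F\le D_d-(1-\delta)a(x_0)\eps$. One of the two points proves the claim.
\end{proof}

We now construct the control. Assume (A1), let $y$ be the corresponding solution, fix $0<\delta\le(M-M_0)/3$, and put $M'=M-3\delta$. Let $\chi:\Omega\to[0,1]$ be smooth, equal to $0$ near $\partial\Omega$ and to $1$ on $[R,1-R]^d$, with $|\nabla^j\chi|\le CR^{-j}$ for $j=1,2$.

The constant in \eqref{envelope} involves the full speed $M$, although part of that speed appears to be needed for $\bar v$. The reason is that the mean-field transport can be completed slightly ahead of time, except in a thin boundary layer.

\begin{lemma}\label{coast}
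Assume (A1) and (A2). There is a pair $(y^*,J^*)$ satisfying \eqref{duhamel} and equal to $(y,\bar vy)$ for $t\le T/2$, such that $y^*(T)=f$, $\|y^*-y\|_\infty=o(1)$ and $|J^*/y^*|\le M_0+\delta$. Moreover,
\[
|J^*/y^*|\le(1-\chi)M_0+\delta\qquad\text{for }t\ge T-S .
\]
\end{lemma}

\begin{proof}
Choose a smooth field $b_0$ with $|b_0-\bar v(\cdot,T)f|\le\frac\delta2\min f$, and put $b=\chi b_0$. Let $\omega$ be the continuous function that equals $-s$ on $[0,S]$, is affine on $[S,LS]$, and vanishes for $s\ge LS$. Set
\[
y^*=y+\omega(s)\dv b,\qquad J^*=\bar vy+\omega'(s)\,b+\omega(s)\nabla\dv b .
\]
The added terms vanish near $\partial\Omega$ and solve $y_t=\Delta y-\dv J$, so \eqref{duhamel} holds. The terms containing $\omega$ are $O(S/R^2)=o(1)$. For $s>S$, we have $\omega'=o(1)$. For $s\le S$, (A2) gives $J^*=\bar v(\cdot,T)f-\chi b_0+o(1)$. The bounds follow.
\end{proof}

The first stage of the control cancels almost all of the noise produced before the final window. If agents reacted to their own fluctuations, they would become dependent, and nonlinear error terms would appear. We avoid this by letting each group of agents react only to earlier groups.

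\begin{lemma}\label{relay}
Assume (A1). Let $(y^*,J^*)$ be either $(y,\bar vy)$ or, under (A2), the pair of Lemma \ref{coast}. There is a strategy with velocities $\hat v_i$, trajectories $Y_i$ and empirical measures $\nu_t$ such that $|\hat v_i|\le|J^*/y^*|(Y_i,t)+2\delta$, and such that w.h.p.\ the following hold.

(a) For all $t\in[T-S,T]$ and all boxes $B\subset\Omega$, $\ \nu_t(B)-\int_Bf=o(|B|+w^2)$. In particular, $(\nu_t)$ is regular.

(b) For all $x\in\Omega$,
\[
\Big|\int\Phi_{S,x}\,d\nu_{T-S}+\frac1n\sum_i\int_I\nabla\Phi_{s,x}(Y_i)\cdot\hat v_i\,dt-F(x)\Big|\le C_\delta K^{-1/5}\eps .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: groups and densities.} Split the agents into groups $\mathcal G_1,\dots,\mathcal G_{\ell_*}$ of sizes $n_\ell\asymp2^{-\ell}n$, with $n_{\ell_*}\asymp\sqrt n$. For $h$ of the form $2^{-j}T$ with $S\le h\le T/2$, set
\[
I_h=[T-2h,\,T-h],\qquad I_h'=[T-\tfrac34h,\,T-\tfrac12h],\qquad \eps_\ell=(L/n_\ell)^{2/3},\qquad H=H(\ell,h)=h/\eps_\ell .
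\]
The intervals $I_h'$ are disjoint. The noise that group $\ell$ produces during $I_h$ will be cancelled by group $\ell+1$ during $I_h'$.

To this end, Step 3 defines fluxes $U^\ell$, with $U^1=0$. The flux $U^{\ell+1}$ is a nonanticipative functional of groups $1,\dots,\ell$. It vanishes outside those intervals $I_h'$ for which $H(\ell,h)\ge H_0$, and on such an interval
\begin{equation}\label{Ubound}
|U^{\ell+1}|\le C_1H^{-1/5}.
\end{equation}
Here $C_1$ is a constant fixed in Step 3, and $H_0\ge1$ is chosen so that $C_1H_0^{-1/5}\le\delta\min_{\Omega\times[T/2,T]}y$.

Define $y^\ell$ on $[T/2,T]$ by \eqref{duhamel}, with initial value $y(T/2)$ and flux $J^*+U^\ell$. By \eqref{Ubound},
\[
\|y^{\ell+1}-y^*\|_\infty\le C\sum_h\sqrt h\,(\eps_\ell/h)^{1/5}\le C\eps_\ell^{1/5}=o(1).
\]
All agents use $\bar v$ until time $T/2$. Afterwards, group $\ell$ uses the field $(J^*+U^\ell)/y^\ell$, which satisfies the stated speed bound.

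We construct this system by Girsanov's theorem from independent reflected Brownian motions. The Girsanov density is a product over the groups, and the factor of group $\ell$ has conditional mean one given the entire paths of the earlier groups. Consequently, \emph{given those paths, the agents of group $\ell$ are independent diffusions with density $y^\ell$.}

Conditional use of Bernstein's inequality shows that the number of agents of $\mathcal G_\ell$ in $B$ is w.h.p.\ $n_\ell\int_By^\ell+O(\sqrt{Ln_\ell|B|}+L)$. Since $y^\ell=f+o(1)$ on $[T-S,T]$ and $nw^2\gg L^2$, summing over $\ell$ proves (a).

\emph{Step 2: fluctuations.} For $h\le T/4$ and a deterministic vector field $b(z,t)$, define
\[
\cN_h^\ell(b)=\sum_{i\in\mathcal G_\ell}\int_{I_h}b(Y_i,t)\cdot(\hat v_i\,dt+\sqrt2\,dW_i)-n_\ell\int_{I_h}\!\int b\cdot(J^*+U^\ell)\,dz\,dt .
\]
If $|b|\le b_\infty$ and $\|b(\cdot,t)\|_2\le b_2$ on $I_h$, then w.h.p.
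\begin{equation}\label{fluct}
|\cN_h^\ell(b)|\le C\big(\sqrt{Ln_\ell h}\;b_2+L\sqrt h\;b_\infty\big).
\end{equation}
Indeed, condition on the earlier groups. The drift part is a centered sum of independent terms, each bounded by $Chb_\infty$ and with variance at most $Ch^2b_2^2$. The bracket of the martingale part is a sum of independent terms in $[0,2hb_\infty^2]$, each with mean at most $Chb_2^2$. It is therefore w.h.p.\ at most $C(n_\ell hb_2^2+Lhb_\infty^2)$. Now Bernstein's inequality and \eqref{expmart} give \eqref{fluct}. Only the bounds $|\hat v_i|\le M$ and $y^\ell\le2\max_{\Omega\times[T/2,T]}y$ were used, so the constant does not depend on $C_1$.

\emph{Step 3: the correcting fluxes.} Let $Q_r$ be the heat semigroup on vector fields whose $k$th component has Dirichlet conditions in $z^k$ and Neumann conditions in the other variables. Then $Q_r\nabla\Phi_{s,x}=\nabla\Phi_{s+r,x}$. The eigenfunctions for the $k$th component are $\sin(\pi m_kz^k)\prod_{l\ne k}\cos(\pi m_lz^l)$. Put $\bar m=\prod_{l\ne k}\max(1,m_l)$, and let $\Pi_H$ be the orthogonal projection onto the modes with $\bar m\le H$. The sum of $\bar m^{-11/10}$ over $(m_l)_{l\ne k}$ converges. Hence, counting over these indices,
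\begin{equation}\label{cross}
\#\{\bar m\le H\}\le CH^{11/10},\qquad\sum_{\bar m>H}\bar m^{-2}\le CH^{-9/10}.
\end{equation}

Let $\ell<\ell_*$, $h\le T/4$ and $H\ge H_0$. For $t'\in I_h'$ and $z'\in\Omega$, define the $k$th component of $U^{\ell+1}(z',t')$ to be $-4\cN_h^\ell(b)/(hn_{\ell+1})$. Here $b(\cdot,t)$ is the kernel of the functional $\phi\mapsto(\Pi_HQ_{t'-t}\phi)^k(z')$. Since $t'-t\ge h/4$, the eigenfunction expansion and \eqref{cross} give $b_\infty,\,b_2^2\le Ch^{-1/2}H^{11/10}$. Using $L/(n_\ell h^{3/2})=H^{-3/2}$ in \eqref{fluct}, we find that w.h.p.
\[
|U^{\ell+1}|\le C\big(H^{-1/5}+\sqrt h\,H^{-2/5}\big).
\]
Since $|I_h'|=h/4$ and $\Pi_HQ_r$ is self-adjoint, the stochastic Fubini theorem gives
\begin{equation}\label{cancel}
n_{\ell+1}\int_{I_h'}\!\int\nabla\Phi_{s,x}\cdot U^{\ell+1}\,dz\,dt=-\cN_h^\ell(\Pi_H\nabla\Phi_{s,x}).
\end{equation}

For $h=T/2$, let $\cN^\ell_0$ be the signed measure $\sum_{i\in\mathcal G_\ell}\delta_{Y_i(T/2)}-n_\ell\,y(T/2)$, which has mass zero. On $I'_{T/2}$, set
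\[
U^{\ell+1}(\cdot,t)=-\frac{8}{Tn_{\ell+1}}\nabla(-\Delta)^{-1}P_{t-T/2}\,\cN^\ell_0,
\]
where $\Delta$ is the Neumann Laplacian. The kernel is bounded, so this flux is $O(\sqrt{L/n_\ell})$ w.h.p. In this case the left side of \eqref{cancel} equals $-\cN_0^\ell(\Phi_{T/2,x})$.

We can therefore fix $C_1$ so that \eqref{Ubound} holds w.h.p.\ for all $\ell$ and $h$. We truncate the fluxes at that level. Then \eqref{Ubound} holds surely, and the cancellation identities hold w.h.p.

\emph{Step 4: the remaining error.} Each integral over $I$ in (b) is $O(\sqrt S)$. Replacing these integrals by their conditional means therefore changes their sum by $O(\sqrt{nLS})=o(n\eps)$ w.h.p. Also, $\int_{T-\tau}^T\int|\nabla\Phi_{s,x}\cdot J^*|\le C\tau$. Now subtract \eqref{duhamel}, written for $y^*$ and $\phi=\one_{[0,x]}$, from \eqref{ito}. Up to $o(n\eps)$, the expression inside the absolute value in (b), multiplied by $n$, equals
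\[
\sum_\ell\Big(\cN_0^\ell(\Phi_{T/2,x})+\sum_{S\le h\le T/4}\cN_h^\ell(\nabla\Phi_{s,x})+n_\ell\int_{T/2}^{T}\!\int\nabla\Phi_{s,x}\cdot U^\ell\Big).
\]
The fluctuations of the last group total $O(n^{1/4}\sqrt L)=o(n\eps)$. For $\ell<\ell_*$, the terms $\cN_0^\ell$ cancel exactly.

When $H\ge H_0$, \eqref{cancel} leaves $\cN_h^\ell(b)$ with $b=(1-\Pi_H)\nabla\Phi_{s,x}$. The $j$th cosine coefficient of $\varphi_{s,\xi}$ is at most $C/\max(1,j)$ in absolute value. Thus \eqref{Phi} and \eqref{cross} give $b_2^2\le Ch^{-1/2}H^{-9/10}$ and $b_\infty\le Ch^{-1/2}L^{d-1}$. When $H<H_0$, we have $b=\nabla\Phi_{s,x}$, and the same bounds hold with $C_\delta$ in place of $C$. In both cases, \eqref{fluct} bounds the remaining term by
\[
C_\delta\big(\sqrt{Ln_\ell}\,h^{1/4}H^{-9/20}+L^d\big)=C_\delta\Big(n\eps\Big(\frac{n_\ell}{n}\Big)^{1/5}\Big(\frac\eps h\Big)^{1/5}+L^d\Big).
\]
There are $O(L^2)$ pairs $(\ell,h)$, and the first terms form geometric series in $\ell$ and in $h\ge K\eps$. This proves (b).
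\end{proof}

In the final window, nearby faces with errors of opposite sign ask the same agents to move in opposite directions. This cancellation weakens the control, whose effect is an $L^1$ norm. It also weakens the noise, whose variance is a squared $L^2$ norm. The next inequality says that the noise is always weakened at least as much as the control.

\begin{lemma}\label{gauss}
For every finite signed measure $m$ on $\R$, with total variation norm $\|m\|$, and every $s>0$,
\[
\|\gamma_s*m\|_2^2\le\frac{\|m\|}{\sqrt{8\pi s}}\;\|\gamma_s*m\|_1 .
\]
Equality holds when $m$ is a point mass.
\end{lemma}

\begin{proof}
The proof is given in the appendix.
\end{proof}

We can now define the second stage. Assume (A1) and (A2), and take $Y_i,\hat v_i$ from Lemma \ref{relay} with the pair of Lemma \ref{coast}. Let $1/\eta$ be an integer, and partition $[0,1]^{d-1}$ into cubes $c$ of side $\eta$, called \emph{cells}. Set
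\[
\theta=\frac{1}{\tau\sqrt L},\qquad \varrho=\frac{\sqrt\tau}{L},\qquad \cX=\varrho\mathbb Z\cap[0,1].
\]
For each direction $k$, cell $c$ and site $\xi\in\cX$, the controller keeps a record $A^{k,c}(\xi)$ of the error at the corresponding small face. The records start from $0$ at time $T-S$, and on $I$ they evolve by
\begin{equation}\label{feedback}
\begin{aligned}
dA^{k,c}(\xi)&=-\frac1n\sum_iq_s(\xi,Y_i^k)\,\one_c(Y_i^{-k})\,(u_i^k\,dt+\sqrt2\,dW_i^k),\\
G_i^k&=\sum_c\one_c(Y_i^{-k})\sum_{\xi\in\cX}\varrho\,q_s(\xi,Y_i^k)\sinh\big(\theta A^{k,c}(\xi)\big),\\
u_i&=M'\chi(Y_i)\,\frac{G_i}{\max(1,|G_i|)} .
\end{aligned}
\end{equation}
This finite system has additive noise and a bounded drift that is locally Lipschitz in $A$, so it has a unique solution. Put $u_i=0$ outside $I$. The agents $Z_i$ start at $Y_i(0)$, are driven by the same $W_i$, and use the velocities
\[
v_i=\hat v_i+u_i .
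\]
Thus $Z_i=Y_i$ until time $T-S$. Afterwards the $Y_i$ are virtual trajectories, unaffected by $u$, and $|Z_i-Y_i|\le MS$. The strategy is admissible, because $M_0+3\delta\le M$ and $(1-\chi)M_0+3\delta+\chi M'\le M$.

\begin{lemma}\label{terminal}
Assume (A1) and (A2). With probability tending to one, for every $k$, every $\xi\in\cX$ and every union $B$ of cells,
\[
\sum_{c\subset B}|A_{T-\tau}^{k,c}(\xi)|\le(1+\delta)\Big(\frac{3f_k(\xi,B)}{32\pi M'}\Big)^{1/3}\eps+o(\eps).
\]
\end{lemma}

\begin{proof}
We work on the event of Lemma \ref{relay}(a), on which $d\langle A^{k,c}(\xi)\rangle\le C\,dt/(n\sqrt s)$. The choice of $\theta$ gives
\begin{equation}\label{theta}
\theta\eps=L^{1/6},\qquad\theta^{-1}\log L=o(\eps),\qquad\theta^2\sqrt S/n=o(1).
\end{equation}

\emph{Step 1: two rough bounds.} By Lemma \ref{window}(b), w.h.p.\ all records satisfy
\begin{equation}\label{rough}
\theta|A^{k,c}(\xi)|\le C_KL^{1/6}\qquad\text{on }I .
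\end{equation}
Next, let $\Psi=\sum_{k,c,\xi}\varrho\cosh(\theta A^{k,c}(\xi))$, whose initial value is at most $C_\eta$. The control contributes $-\frac\theta n\sum_iG_i\cdot u_i\le0$ to its drift. The It\^o correction is at most $\alpha_t\Psi$, where $\alpha_t$ is $\theta^2/2$ times the largest of the rates $d\langle A^{k,c}(\xi)\rangle/dt$. Hence $\Psi\exp(-\int\alpha)$ is a nonnegative supermartingale. On our event, $\int_I\alpha=o(1)$ by \eqref{theta}. So $\Psi\le L$ on $I$ with probability tending to one. We assume both bounds from now on.

\emph{Step 2: a local potential.} Fix $k$ and $r\in R\mathbb Z\cap[0,1]$, and let $\kappa(\xi)=R^{-1}e^{-|\xi-r|/R}$. For each cell $c$, define
\begin{gather*}
\Sigma_c=L^2+\sum_{\xi\in\cX}\varrho\,\kappa(\xi)\cosh(\theta A^{k,c}(\xi)),\qquad V_c=\theta^{-1}\log\Sigma_c,\\
m_c=\Sigma_c^{-1}\sum_{\xi\in\cX}\varrho\,\kappa(\xi)\sinh(\theta A^{k,c}(\xi))\,\delta_\xi,\qquad g_c(z)=\int q_s(\xi,z)\,m_c(d\xi).
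\end{gather*}
Note that $\|m_c\|\le1$. By \eqref{theta}, $V_c=o(\eps)$ at time $T-S$. Since $\varrho/R=L^{-2}$, we also have
\begin{equation}\label{softmax}
|A^{k,c}(\xi)|\le V_c+o(\eps)\qquad\text{whenever }|\xi-r|\le R .
\end{equation}
Write $i\in c$ when $Y_i^{-k}(t)\in c$. It\^o's formula and the concavity of the logarithm give
\begin{equation}\label{dV}
dV_c\le-\frac1n\sum_{i\in c}g_c(Y_i^k)u_i^k\,dt+\frac{C\theta}{n\sqrt s}\,dt+d\cM_c,\qquad d\langle\cM_c\rangle=\frac2{n^2}\sum_{i\in c}g_c(Y_i^k)^2\,dt .
\end{equation}
The martingales $\cM_c$ are pairwise orthogonal. The middle term integrates to $o(\eps)$, by \eqref{theta}.

\emph{Step 3: the effect of the control.} For $i\in c$, put $\tilde g_i=\kappa(Y_i^k)G_i^k/\Sigma_c$. Since $|\kappa(z)/\kappa(\xi)-1|\le e^{|\xi-z|/R}-1$,
\[
|g_c(Y_i^k)-\tilde g_i|\le C\frac{\sqrt s}{R}\int\gamma_{2s}(\xi-Y_i^k)\,|m_c|(d\xi).
\]
By regularity, $\frac1n\sum_{i\in c}|g_c(Y_i^k)-\tilde g_i|=o(1)$. Every $G\in\R^d$ satisfies
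\[
\frac{(G^k)^2}{\max(1,|G|)}\ge|G^k|-1-\sum_{l\ne k}|G^l| .
\]
Since $\Sigma_c\ge L^2$, it follows that
\[
\tilde g_iu_i^k\ge M'\chi(Y_i)|\tilde g_i|-ML^{-2}\kappa(Y_i^k)\Big(1+\sum_{l\ne k}|G_i^l|\Big).
\]
The last term accounts for the speed spent on other directions. By Lemma \ref{relay}(a), every box with two sides of length $w$ has $\nu_t$-mass at most $Cw^2$. Hence $\int\kappa(z^k)\gamma_s(\xi-z^l)\,d\nu_t\le C$ for $l\ne k$, and so $\frac1n\sum_i\kappa(Y_i^k)|G_i^l|\le C\Psi\le CL$. Also, $\int\kappa(z^k)\,d\nu_t\le C$. We conclude that
\begin{equation}\label{gain}
\frac1n\sum_{i\in c}g_c(Y_i^k)u_i^k\ge\frac{M'}n\sum_{i\in c}\chi(Y_i)|g_c(Y_i^k)|-o(1).
\end{equation}

\emph{Step 4: sites near the boundary.} There are $O(L)$ values of $r$ within $4LR$ of $\{0,1\}$. For these, we use only that the left side of \eqref{gain} is at least $-o(1)$ and that $\langle\cM_c\rangle\le C\sqrt S/n$. Apply \eqref{expmart} with $\lambda=\theta$ and $\beta=2\theta^{-1}\log L$. By \eqref{dV} and \eqref{theta}, $V_c=o(\eps)$ for all these $r$ and all $k,c$, outside an event of probability at most $C_\eta/L$.

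\emph{Step 5: the other sites.} By \eqref{rough}, $|m_c|$ has mass $o(1)$ outside $[r-LR,r+LR]$. Let $\hat g_c=\gamma_s*m_c$, and extend $g_c$ by zero to $\R$. Then $\|g_c-\hat g_c\|_1=o(1)$, and both functions have $L^1$ norm $o(1)$ outside $[r-2LR,r+2LR]$. Their suprema and total variations are $O(s^{-1/2})$. Recall that $\chi=1$ on $[R,1-R]^d$. Thus \eqref{reg} and the continuity of $f$ give
\begin{align*}
\frac1n\sum_{i\in c}\chi(Y_i)|g_c(Y_i^k)|&\ge f_k(r,c)\|\hat g_c\|_1-o(1),\\
\frac1n\sum_{i\in c}g_c(Y_i^k)^2&\le f_k(r,c)\|\hat g_c\|_2^2+o(s^{-1/2}).
\end{align*}

Fix a nonempty union $B$ of cells. Put $\phi=f_k(r,B)$, $\Lambda=(4\pi M'/3\phi)^{1/3}$ and $\lambda=\Lambda L/\eps$, so that $\lambda/n=\Lambda\sqrt\eps$ and $\Lambda\le C_\eta$. Lemma \ref{gauss} and the bound $\|\hat g_c\|_1\le1$ imply
\[
\frac\lambda n\|\hat g_c\|_2^2-M'\|\hat g_c\|_1\le\Big(\frac{\lambda}{n\sqrt{8\pi s}}-M'\Big)_+ .
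\]
The integral of the right side over $s>0$ is $\lambda^2/(8\pi n^2M')=\Lambda^2\eps/(8\pi M')$. Now apply \eqref{expmart} to $\sum_{c\subset B}\cM_c$, with this $\lambda$ and with $\beta=(1+\delta)\eps/(3\Lambda)$. Outside an event of probability $n^{-(1+\delta)/3}$, \eqref{dV} and \eqref{gain} yield
\[
\sum_{c\subset B}V_c(T-\tau)\le\Big(\frac{1+\delta}{3\Lambda}+\frac{\phi\Lambda^2}{8\pi M'}\Big)\eps+o(\eps)\le\frac{1+\delta}{2\Lambda}\,\eps+o(\eps).
\]
Here $1/(2\Lambda)=(3\phi/32\pi M')^{1/3}$. There are at most $C_\eta n^{1/3}$ triples $(k,r,B)$, so the exceptional events have total probability $o(1)$. The lemma follows from \eqref{softmax} and the continuity of $f$.
\end{proof}

The two stages together match the lower bound, which gives the main result.

\begin{theorem}\label{main}
Let $d\ge1$, $T>0$ and $M>0$, and let $\eps$ and $a$ be given by \eqref{envelope}.

(i) If (A1) holds, then
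\[
\max_\Omega a\le\liminf_{n\to\infty}\frac{e_n}{\eps}\le\limsup_{n\to\infty}\frac{e_n}{\eps}<\infty .
\]

(ii) If (A1) and (A2) hold, then there are admissible strategies for which
\begin{equation}\label{attain}
\E\,\sup_{x\in\Omega}\Big(\frac{|F_n(x)-F(x)|}{\eps}-a(x)\Big)_+\longrightarrow0 .
\end{equation}
Consequently,
\[
\lim_{n\to\infty}\Big(\frac n{\log n}\Big)^{2/3}e_n=\Big(\frac3{32\pi M}\Big)^{1/3}\max_{x\in\Omega}\sum_{k=1}^d\big(\partial_kF(x)\big)^{1/3}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{lower}, since $a$ is continuous and $n^{-1/2}\gg\eps$.

For the upper bounds, we use $v_i=\hat v_i+u_i$. In case (i), we take $(y^*,J^*)=(y,\bar vy)$ and $u_i=0$. In case (ii), we take the pair of Lemma \ref{coast} and the feedback \eqref{feedback}. Two applications of Lemma \ref{window}(a), one for $Z_i$ and one for $Y_i$, show that w.h.p.
\[
\frac1n\sum_i|\nabla\Phi_{s,x}(Z_i)-\nabla\Phi_{s,x}(Y_i)|\le C\eta+o(1)\qquad\text{on }I .
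\]
We combine this with \eqref{ito}, Lemma \ref{relay}(b) and Lemma \ref{window}(c). W.h.p., for all $x$,
\begin{equation}\label{total}
\Big|F_n(x)-F(x)-\frac1n\sum_i\int_I\nabla\Phi_{s,x}(Z_i)\cdot(u_i\,dt+\sqrt2\,dW_i)\Big|\le\big(C_\delta K^{-1/5}+C_K\eta+o(1)\big)\eps .
\end{equation}
By Lemma \ref{window}(b), the sum is at most $C_K\eps$ in absolute value. Hence
\begin{equation}\label{crude}
\|F_n-F\|_\infty\le C_{\delta,K}\,\eps\qquad\text{w.h.p.}
\end{equation}
Since $\|F_n-F\|_\infty\le1$ and $1/n=o(\eps)$, this proves (i).

For (ii), let $\xi_k\in\cX$ be a site nearest to $x^k$, and let $B_k$ be the union of the cells contained in $[0,x^{-k}]$. By Lemma \ref{window}(a) and (b), the sum in \eqref{total} differs from $\sum_k\sum_{c\subset B_k}A^{k,c}_{T-\tau}(\xi_k)$ by at most $C_K\sqrt\eta\,\eps$ w.h.p. Moreover, $f_k(\xi_k,B_k)\le\partial_kF(x)+o(1)$. Lemma \ref{terminal} now shows that, with probability tending to one,
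\[
\frac{|F_n(x)-F(x)|}{\eps}\le(1+\delta)\Big(\frac M{M'}\Big)^{1/3}a(x)+C_\delta K^{-1/5}+C_K\sqrt\eta+o(1)\qquad\text{for all }x .
\]
By \eqref{crude}, the exceptional event contributes $o(1)$ to the expectation in \eqref{attain}. Choose $\delta$ small, then $K$ large, then $\eta$ small. A diagonal choice of these parameters gives \eqref{attain}.
\end{proof}

By Theorem \ref{lower}, the envelope $a$ in \eqref{attain} cannot be replaced by a continuous function that is smaller at some point. One sequence of strategies is therefore asymptotically optimal for all uniform norms with continuous positive weights. On the interval, which is the setting of \cite{ekb}, this also determines the optimal bottleneck transport distance $W_\infty$.

\begin{corollary}
Let $d=1$, and assume (A1) and (A2). Then, with the infimum taken over admissible strategies,
\[
\inf\ \E\,W_\infty(\mu_T,f)\sim\Big(\frac{3}{32\pi M(\min f)^2}\Big)^{1/3}\Big(\frac{\log n}{n}\Big)^{2/3}.
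\]
\end{corollary}

\begin{proof}
The distance $W_\infty(\mu_T,f)$ is the least $r$ such that $F(x-r)\le F_n(x)\le F(x+r)$ for all $x\in\R$. It therefore lies between $\|F_n-F\|_\infty/\max f$ and $\|F_n-F\|_\infty/\min f$. By the uniform continuity of $f$, its ratio to $\sup|F_n-F|/f$ tends to one as $\|F_n-F\|_\infty\to0$. Theorem \ref{lower} and \eqref{attain} then give the constant $\max(a/f)$.
\end{proof}

\begin{remark}\label{examples}
(\textbf{Targets that satisfy the assumptions}) Let $f$ be a positive Lipschitz density. Use $v=0$ on $[0,T/3]$. On $[T/3,2T/3]$, interpolate linearly from $y(T/3)$ to $f$, using the bounded flux
\[
J=\nabla y+\tfrac3T\nabla(-\Delta)^{-1}\big(f-y(T/3)\big).
\]
Afterwards, hold the equilibrium with $v=\nabla f/f$. This gives (A1) for all sufficiently large $M$, as is known from \cite{ekb,ekkb}, and it gives (A2) when $f\in C^1(\Omega)$. In particular, Theorem \ref{main}(ii) covers all positive $W^{2,\infty}$ targets when $M$ is large. If $y_0=f=1$, one can take $\bar v=0$, and then $e_n\sim d\,(3/32\pi M)^{1/3}(\log n/n)^{2/3}$ for every $M>0$.
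\end{remark}

\begin{remark}
The limit in Theorem \ref{main}(ii) does not involve $y_0$, $T$ or $\bar v$. Once the assumptions hold, extra time does not improve the leading term, and halving the error requires eight times the speed. The theorem does not cover the borderline case in which $M$ equals the least speed that the mean-field equation needs. Under (A1) alone, it gives the order of $e_n$ but not the constant.
\end{remark}

\section{CONCLUSION}

We have quantified what exact controllability of the zero-flux Fokker--Planck equation means for a finite swarm in a cube. When the speed limit leaves any margin over a mean-field control, coordination lowers the discrepancy from $n^{-1/2}$ to order $(\log n/n)^{2/3}$ in every dimension, and no strategy does better. When that control is continuous at the final time, the optimal constant is explicit and is attained by the feedback \eqref{feedback}. Natural next questions are whether local communication suffices for the same accuracy, and what the rate becomes when boxes are replaced by sets with curved boundaries.

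\section{APPENDIX}

\subsection{Proof of Lemma \ref{backward}}

Let $h=n^{-1/2}$ and $t_0=T-h$. Let $\hat Z_i$ start from $Z_i(t_0)$ and move with the same noise and no drift, so that $|Z_i-\hat Z_i|\le Mh$. Given $\cF_{t_0}$, the $\hat Z_i$ are independent. Their empirical distribution function at time $t$ has conditional mean
\[
\bar F_t(x)=\int\Phi_{t-t_0,x}\,d\mu_{t_0}.
\]
Extend distribution functions to $\R^d$, and let $\mathbf e=(1,\dots,1)$. By Bernstein's inequality, w.h.p.\ for all $x$ and all $t\in[T-S,T]$,
\begin{equation}\label{sandwich}
\bar F_t(x-Ch\mathbf e)-C\sqrt{L/n}\le\mu_t([0,x])\le\bar F_t(x+Ch\mathbf e)+C\sqrt{L/n}.
\end{equation}

Suppose also that $\|F_n-F\|_\infty\le n^{-1/2}$. Since $F$ is Lipschitz, \eqref{sandwich} at $t=T$ gives $\|\bar F_T-F\|_\infty\le C\sqrt{L/n}$. Hence $P_h\mu_{t_0}$ gives mass at most $C\sqrt h$ to every coordinate slab of width $\sqrt h=n^{-1/4}$. A driftless agent that starts in such a slab is in it after time $h$ with probability at least $c$, because $p_h\ge\gamma_h$. So $\mu_{t_0}$ satisfies the same bound on slabs.

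By \eqref{Phi} and \eqref{kernels}, it follows that $|\nabla_x\bar F_t|\le C$ and $|\partial_t\bar F_t|\le Ch^{-1/2}$ for $t\in[T-S,T]$. Using \eqref{sandwich} again, we obtain
\[
\sup_x|\mu_t([0,x])-F(x)|\le C\sqrt{L/n}+CSn^{1/4}\le n^{-2/5}.
\]
By inclusion and exclusion, the error on any box is at most $2^dn^{-2/5}=o(w)$. \qed

\subsection{Proof of Lemma \ref{gauss}}

By scaling, we may replace $\gamma_s$ by the standard normal density $\gamma$ and assume that $\|m\|=1$. We must show that $g=\gamma*m$ satisfies $\|g\|_2^2\le\|\gamma\|_2^2\,\|g\|_1$.

We first prove the following claim. If $\nu$ is a positive measure of mass $\alpha$, and $0\le\phi\le\gamma*\nu$ with $\int\phi=\alpha-\omega$, then
\begin{equation}\label{onesign}
\|\phi\|_2^2\le(\alpha^2-\omega^2)\|\gamma\|_2^2 .
\end{equation}
By homogeneity, take $\alpha=1$. Choose $r\in[0,\infty]$ with $\int_{|z|>r}\gamma=\omega$, and let $\gamma^r=\gamma\one_{[-r,r]}$. For every measurable set $D$,
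\[
\int_D\phi\le\min\Big(1-\omega,\int_{|z|\le|D|/2}\gamma\Big)=\int_{|z|\le|D|/2}\gamma^r .
\]
Apply this to the level sets $\{\phi>t\}$ and integrate over $t>0$. If $\phi^*$ denotes the symmetric decreasing rearrangement of $\phi$, we obtain
\[
\|\phi\|_2^2\le\int\phi^*\gamma^r\le\|\phi\|_2\|\gamma^r\|_2 .
\]
Now $\|\gamma^r\|_2^2=(1-\erfc r)\|\gamma\|_2^2$ and $\omega=\erfc(r/\sqrt2)$. So \eqref{onesign} follows once we show that
\[
\Theta(r):=\erfc(r)-\erfc(r/\sqrt2)^2\ge0 .
\]
We have $\Theta(0)=\Theta(\infty)=0$ and
\[
\Theta'(r)=\frac2{\sqrt\pi}e^{-r^2}\Big(\frac2{\sqrt\pi}\int_0^\infty e^{-rz-z^2/2}\,dz-1\Big).
\]
The expression in parentheses decreases from $\sqrt2-1$ to $-1$. Thus $\Theta$ first increases and then decreases, so it is nonnegative. This proves \eqref{onesign}.

Let $m=m^+-m^-$ be the Jordan decomposition, with masses $\alpha$ and $1-\alpha$. Put
\[
\omega=\int\min(\gamma*m^+,\gamma*m^-)\le\min(\alpha,1-\alpha).
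\]
The positive and negative parts of $g$ satisfy $g^\pm\le\gamma*m^\pm$, and their integrals are $\alpha-\omega$ and $1-\alpha-\omega$. Apply \eqref{onesign} to each of them. Since $\alpha(1-\alpha)\ge\omega(1-\omega)$,
\[
\frac{\|g\|_2^2}{\|\gamma\|_2^2}\le1-2\alpha(1-\alpha)-2\omega^2\le1-2\omega=\|g\|_1 .
\]
For a point mass, both sides equal $1$. \qed

\begin{thebibliography}{99}

\bibitem{ad} C. Aistleitner and J. Dick. Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. \emph{Acta Arithmetica}, 167, 2015.

\bibitem{aronson} D. G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Annali della Scuola Normale Superiore di Pisa}, 22, 1968.

\bibitem{bjss} N. Bansal, H. Jiang, S. Singla, and M. Sinha. Online vector balancing and geometric discrepancy. In \emph{ACM Symposium on Theory of Computing}, 2020.

\bibitem{benes} V. E. Bene\v{s}. Full ``bang'' to reduce predicted miss is optimal. \emph{SIAM Journal on Control and Optimization}, 14, 1976.

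\bibitem{blaquiere} A. Blaqui\`ere. Controllability of a Fokker--Planck equation, the Schr\"odinger system, and a related stochastic optimal control (revised version). \emph{Dynamics and Control}, 2, 1992.

\bibitem{daipra} P. Dai Pra. A stochastic control approach to reciprocal diffusion processes. \emph{Applied Mathematics and Optimization}, 23, 1991.

\bibitem{ddj} S. Daudin, F. Delarue, and J. Jackson. On the optimal rate for the convergence problem in mean field control. \emph{Journal of Functional Analysis}, 287, 2024.

\bibitem{dtu} D. D\~ung, V. Temlyakov, and T. Ullrich. \emph{Hyperbolic Cross Approximation}. Birkh\"auser, 2018.

\bibitem{dfgr} R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas. The power of online thinning in reducing discrepancy. \emph{Probability Theory and Related Fields}, 174, 2019.

\bibitem{ekb} K. Elamvazhuthi, H. Kuiper, and S. Berman. Controllability to equilibria of the 1-D Fokker--Planck equation with zero-flux boundary condition. arXiv:1703.07306, 2017.

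\bibitem{ekkb} K. Elamvazhuthi, H. Kuiper, M. Kawski, and S. Berman. Bilinear controllability of a class of advection-diffusion-reaction systems. arXiv:1711.01696, 2017.

\bibitem{swarm} Mean-field feedback control on $N$-agent swarms: long-time local stabilization guarantees. Preprint, arXiv:2612.45336.

\bibitem{munoz} S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062, 2026.

\bibitem{porretta} A. Porretta. On the planning problem for the mean field games system. \emph{Dynamic Games and Applications}, 4, 2014.

\bibitem{ry} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem{spencer} J. Spencer. Balancing games. \emph{Journal of Combinatorial Theory, Series B}, 23, 1977.

\bibitem{tanaka} H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Mathematical Journal}, 9, 1979.

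\end{thebibliography}

\end{document}
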